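# Learning cover automata from words of a single length

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cover automaton must classify the words of length at most $l$, and Ipate showed that one with $n$ states can be learned with $n$ language (equivalence) queries. We ask what happens when only the words of length exactly $l$ can be queried and need to be classified. The number of language queries turns out to be squared. We give a polynomial-time algorithm that uses $O(n^2\log l)$ of them, whereas existing algorithms guarantee $O(nl)$. The exponent 2 is optimal: unconditionally for large alphabets, and for the binary alphabet if there are pseudorandom functions in $\mathrm{NC}^1$. The upper bound extends to any set of lengths, and to automata whose final states depend on the length. If the transitions also vary with time, following a schedule generated by a grammar of size $g$, the same algorithm uses $O(gn^2)$ language queries. This too is essentially optimal.

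*Keywords:* Learning from queries; Cover automata; Ordered decision diagrams; Grammar compression; Lower bounds

## 1. Introduction

Angluin's algorithm [1] learns a deterministic finite automaton (DFA) from membership and equivalence queries. The latter stand for testing or verification runs and are usually the expensive ones. For finite languages, Ipate [2] reduced their number by learning a *cover automaton* [3], a DFA that has to be right only on words of length at most $l$. His $L^l$ algorithm needs at most $n$ equivalence queries, there called *language queries*, to find a cover automaton with $n$ states. This bound does not depend on $l$.

The saving comes from recognizing that words of different lengths lead to the same state, by comparing them on common continuations. Now suppose that the system gives a verdict only on inputs of length exactly $l$, as a checker of fixed-size messages does. Words of different lengths then have no observable continuation in common. Does any of the saving survive?

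The accepted words of length $l$ form an ordered decision diagram with up to about $nl$ nodes. Such diagrams are learnable, with a number of equivalence queries bounded by the number of nodes [4–6]. We know of no earlier polynomial-time learner for this problem whose bound is sublinear in $l$. One may instead treat the other lengths as "don't care" values, but general learners for that setting rely on constraint solvers [7]. Rajaraman et al. [8] learn automata on inputs of a fixed length with an oracle that reveals intermediate states, which we do not have.

We answer the question with an algorithm, called $L^D$, and a matching lower bound.

* $L^D$ runs in polynomial time and makes $O(n^2\log l)$ language queries. This holds for any set of observable lengths, and even when each length has its own set of final states. For a single length, the result can be converted into a DFA with $O(n^3)$ states.
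* If the transitions also change with time, and the sequence of transition tables and final sets is generated by a straight-line program of size $g$, then $L^D$ makes $O(gn^2)$ language queries. It is told neither $n$, $g$ nor the program.
* For every $\eta>0$, the bounds $O(n^{2-\eta})$ and $O(gn^{2-\eta})$ are unattainable. For alphabets of up to $n$ symbols, this applies to every learner that makes polynomially many membership queries. For two symbols, it applies to polynomial-time learners under a standard cryptographic assumption.

Thus learning an automaton on one length can take almost quadratically more language queries than learning it on all lengths up to that one.

$L^D$ stores the factors of all counterexamples and tries them, two at a time, at every position. Moving factors between contexts is familiar from distributional learning [9], and measuring progress by dimension comes from the learning of multiplicity automata [10]. Kosoy [11] uses grammar size to bound mistakes in predicting a single sequence. Our lower bound uses the convexity argument behind the constructions of Behrend [12] and of Ruzsa and Szemerédi [13]. Its binary version also uses the repeated inputs of Pitt and Warmuth [14], and unpredictable tags in the manner of [15,16].

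Sections 2 and 3 fix notation and recall $L^l$. Section 4 presents $L^D$, and Sections 5 and 6 analyze it. Section 7 proves the lower bounds, and Section 8 lists what remains open.

## 2. Preliminaries

Throughout, $A$ is a finite alphabet and $l\ge1$. We write $\epsilon$ for the empty word, $|x|$ for the length of $x$, and $A[l]$ for the set of words of length at most $l$. A *factor* is a contiguous part of a word. A language $U$ is identified with its characteristic function, so $U(x)\in\{0,1\}$. Linear spans are taken over the rationals.

### 2.1. Cover automata and slices

The language accepted by a DFA $M$ is denoted $L_M$. We call $M$ a *cover automaton* of $U$ with respect to $l$ if $L_M\cap A[l]=U$. We call $L_M\cap A^l$ a *slice* of $M$.

### 2.2. Clocked automata

A cover automaton is used together with a counter that stops it after $l$ steps. We allow the automaton to consult this counter.

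**Definition 2.1.** A *clocked automaton* consists of a finite state set $Q$, an initial state, a set $F_0\subseteq Q$, and *layers* $(\delta_i,F_i)$ for $1\le i\le l$, where $\delta_i:Q\times A\to Q$ and $F_i\subseteq Q$. It reads its $i$th symbol using $\delta_i$. A word $x\in A[l]$ is accepted if the state $q(x)$ that it reaches lies in $F_{|x|}$. The sequence of layers is the *schedule*. The automaton is *stationary* if all the $\delta_i$ are equal.

If $M$ has $n$ states and $\Lambda\subseteq\{0,\dots,l\}$, then $\{x\in L_M: |x|\in\Lambda\}$ is accepted by a stationary clocked automaton with $n$ states. Cover automata and slices are the two extreme cases.

A *straight-line program* of size $g$ is a list of $g$ nonterminals. Each is defined either as a single layer or as the concatenation of two earlier nonterminals. A nonterminal $X$ thus generates a block of $|X|$ layers, and the last one generates the schedule. For example, a schedule made of $m$ runs of equal layers has $g=O(m\log l)$.

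For $i+|x|\le l$, let $\mu_i(x)$ be the $Q\times Q$ matrix whose $(p,p')$ entry is 1 if $\delta_{i+1},\dots,\delta_{i+|x|}$ take $p$ to $p'$ on $x$, and 0 otherwise. The accepted language $U$ has two immediate properties.

* **(P1)** If $|u|=|u'|$ and $q(u)=q(u')$, then $U(uw)=U(u'w)$ for all $w$.
* **(P2)** For fixed $u$, $w$ and $j$ with $|u|+j+|w|\le l$, the value $U(uyw)$ is a linear function of $\mu_{|u|}(y)$ as $y$ ranges over $A^j$.

## 3. The $L^l$ algorithm and its limits

The learner knows $A$ and $l$, and the target is a language $U\subseteq A[l]$. A *membership query* returns $U(x)$. A *language query* submits a hypothesis. It succeeds if the hypothesis agrees with $U$ on $A[l]$. Otherwise it fails, and the teacher returns a counterexample of its choice. Learning ends with a successful language query.

**Theorem 3.1** (Ipate [2]). *The $L^l$ algorithm returns a minimal cover automaton of $U$ with respect to $l$. If that automaton has $n$ states, then at most $n-1$ language queries fail, and the running time is polynomial in $n$, $l$ and $\mathrm{card}(A)$.*

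Applied to a nonempty slice, this bound is at least $l$. Indeed, the $l+1$ prefixes of an accepted word must reach different states of a cover automaton, since otherwise a shorter word would be accepted.

The same problem arises when $l$ is overestimated. The language $\{a^ib^j:i+j\le m\}$ has a three-state cover automaton for $l=m$. For $l=m+1$, the words $\epsilon,a,\dots,a^{m+1}$ need different states. A stationary clocked automaton needs only three states for every $l\ge m$.

With unlimited time, slices can be learned by majority vote [17]. There are at most $2^nn^{n\,\mathrm{card}(A)}$ candidates, and each counterexample removes at least half of them. So $O(n\log n)$ language queries suffice over a fixed alphabet. Section 7 shows that efficient learners should not be expected to match this.

## 4. The $L^D$ algorithm

In Sections 4–6, $U$ is accepted by an unknown clocked automaton with $n$ states.

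### 4.1. The observation table

For each *level* $i=0,\dots,l$, the algorithm keeps a set $S_i\subseteq A^i$ and a set $W_i\subseteq A[l-i]$ containing $\epsilon$. Let $S=\bigcup_i S_i$, and for $u\in A[l]$ put
$$row(u)=\big(U(uw)\big)_{w\in W_{|u|}}.$$
Rows are compared only within a level. The words in $S_i$ will always have distinct rows.

The levels share one object, a *dictionary* $D$. It consists of $\epsilon$, the symbols of $A$, and all factors of the counterexamples received so far.

**Definition 4.1.** The table is *closed* if, for all $s\in S$ and $x\in D$ with $|sx|\le l$, some word in $S_{|sx|}$ has the same row as $sx$. That word is denoted $r(sx)$.

**Definition 4.2.** A closed table is *consistent* if
$$row(sxy)=row(r(sx)\,y)$$
for all $s\in S$ and $x,y\in D$ with $|sxy|\le l$.

### 4.2. Definition of the automaton

**Definition 4.3.** The DFA $H$ of a closed and consistent table has the states $S$ and a rejecting sink. Its initial state is $\epsilon$, and $s\in S$ is final if $U(s)=1$. Its next-state function is $h(s,a)=r(sa)$ for $|s|<l$. All other transitions go to the sink.

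If $U$ is a slice, then $H$ accepts only words of length $l$, so every counterexample has length $l$. The learner can answer membership queries of other lengths by itself. Hence only words of length $l$ are ever exchanged with the teacher. The same remark applies to any known set of lengths.

### 4.3. The algorithm

Values of $U$ are obtained by membership queries when they are needed.

```
Set S = {ε}, D = A ∪ {ε}, and W_i = {ε} for all i.
Repeat
    While the table is not both closed and consistent do
        If it is not closed then
            Find s ∈ S and x ∈ D that violate closedness.
            Add sx to S.
        Else
            Find s ∈ S, x, y ∈ D and w ∈ W_|sxy|
                with U(sxyw) ≠ U(r(sx)yw).
            Add yw to W_|sx| and add sx to S.
    Construct H and submit it in a language query.
    If a counterexample t is returned, add all factors of t to D.
Until the language query succeeds.
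Return H.
```

**Example 4.1.** Let $A=\{a,b\}$ and $3\le m\le l$, and let $U$ consist of the words of length $l$ that contain $b^m$. Suppose $a$ is tried before $b$. The first table has $S=\{a^i:i\le l\}$ and only zero entries, since no query contains more than two $b$'s.

Any counterexample puts $b,\dots,b^m$ into $D$. The words $a^{i-j}b^j\in SD$ then reach every state that the natural $(m+1)$-state DFA can occupy at level $i$. Once the table is closed and consistent, downward induction on $|u|$ shows that, for $u\in SD$, the state $r(u)$ accepts exactly $\{w:uw\in U\}$. So the second language query succeeds, however large $l$ is.

## 5. Correctness of the constructed automaton

Here the table is closed and consistent. We show that $H$ behaves correctly on many words that were never tested.

**Definition 5.1.** Let $i+|x|\le l$. The word $x$ is

* *faithful at $i$* if $row(sx)=row(h(s,x))$ for all $s\in S_i$;
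* *correct at $i$* if $U(sx)=U(h(s,x))$ for all $s\in S_i$;
* *spanned at $i$* if $\mu_i(x)$ lies in the span of $\{\mu_i(z):z\in D,\ |z|=|x|\}$.

Words of length at most one are faithful at every level. Faithful words are correct, because $\epsilon$ belongs to each $W_j$. A counterexample is exactly a word that is not correct at 0. The third property refers to the hidden automaton and is used only in the analysis.

**Lemma 5.1.** *Let $x$ be faithful and spanned at $i$. Then $row(sxy)=row(h(s,x)\,y)$ for all $s\in S_i$ and $y\in D$ with $|sxy|\le l$.*

**Proof.** The $(q(s),q(sx))$ entry of $\mu_i(x)$ is 1. Since $x$ is spanned, the same entry is nonzero in $\mu_i(z)$ for some $z\in D$ with $|z|=|x|$. Thus $q(sz)=q(sx)$.

By (P1) and faithfulness, $row(sz)=row(sx)=row(h(s,x))$, so $r(sz)=h(s,x)$. By (P1) and consistency,
$$row(sxy)=row(szy)=row(r(sz)\,y)=row(h(s,x)\,y).\qquad\square$$

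**Lemma 5.2.** *If $x$ is faithful and spanned at $i$, and $y$ is faithful and spanned at $i+|x|$, then $xy$ is faithful at $i$.*

**Proof.** Let $s\in S_i$, $s'=h(s,x)$ and $w\in W_{|sxy|}$. For $z\in A^{|y|}$, the difference $U(sxzw)-U(s'zw)$ is a linear function of $\mu_{i+|x|}(z)$, by (P2). It vanishes for $z\in D$ by Lemma 5.1. Since $y$ is spanned, it also vanishes for $z=y$. Therefore
$$row(sxy)=row(s'y)=row(h(s',y))=row(h(s,xy)).\qquad\square$$

## 6. Termination and complexity

### 6.1. Closedness and consistency checks

**Lemma 6.1.** *The words in $S_i$ always have distinct rows, and $S_i$ and $W_i$ have at most $n$ elements each. The body of the While loop is executed at most $nl$ times in total.*

**Proof.** A closedness repair adds a word with a new row. Before a consistency repair, the row of $sx$ differs from those of all words in $S_{|sx|}$ except $r(sx)$, and the new column separates it from $r(sx)$. So rows remain distinct, and (P1) gives $\mathrm{card}(S_i)\le n$.

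Every repair enlarges one of $S_1,\dots,S_l$. The set $W_i$ grows only when a word is added to a nonempty $S_i$, which happens at most $n-1$ times. $\square$

### 6.2. Language queries

**Lemma 6.2.** *At most $nl$ language queries fail.*

**Proof.** The dictionary is closed under taking factors, and its words are spanned at every level. By Lemma 5.2 and induction on length, they are faithful whenever the table is closed and consistent. So the hypothesis that follows a counterexample classifies it correctly. This requires at least one repair, and Lemma 6.1 applies. $\square$

The next two lemmas exploit repetition among the layers.

**Lemma 6.3.** *If the target automaton is stationary, then at most $2n^2(1+\ln l)$ language queries fail.*

**Proof.** Here $\mu_i=\mu$ does not depend on $i$. Let $E_k$ be the span of $\{\mu(z):z\in D\cap A^k\}$, and put
$$\Phi=\sum_{k=1}^{l}\frac{\dim E_k}{k}.$$
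Then $0\le\Phi\le n^2(1+\ln l)$, and $\Phi$ never decreases.

A counterexample $t$ is not faithful at 0. Let $x$ be a shortest factor of $t$ that fails to be faithful at some level, and let $j=|x|\ge2$. For $1\le k<j$, cut $x$ into parts of lengths $k$ and $j-k$. Both parts are faithful at every level. By Lemma 5.2, one of them is not spanned. Hence adding the factors of $t$ to $D$ enlarges $E_k$ or $E_{j-k}$.

The sets $\{k,j-k\}$ with $1\le k\le\lfloor j/2\rfloor$ are disjoint. So at least $\lfloor j/2\rfloor$ of the spaces $E_1,\dots,E_{j-1}$ grow, and $\Phi$ increases by at least $\lfloor j/2\rfloor/(j-1)\ge1/2$. $\square$

**Lemma 6.4.** *If the schedule has a straight-line program of size $g$, then at most $g(n^2+n)$ language queries fail.*

**Proof.** Say that a nonterminal $X$ *occurs at $i$* if it generates the layers $i+1,\dots,i+|X|$. For $|z|=|X|$, let $\mu_X(z)$ be the transition matrix of $z$ through the block of $X$. It equals $\mu_i(z)$ whenever $X$ occurs at $i$.

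For $1\le|z|\le|X|$, define $\nu_X(z)\in\{0,1\}^Q$ as follows. Its entry $p$ is 1 if the first $|z|$ layers of the block take $p$, on $z$, into the final set of the last of those layers. Put
$$E_X=\mathrm{span}\{\mu_X(z):z\in D,\ |z|=|X|\},\qquad E'_X=\mathrm{span}\{\nu_X(z):z\in D,\ 1\le|z|\le|X|\}.$$
The dimensions of all these spaces sum to at most $g(n^2+n)$. It suffices to show that every counterexample enlarges one of them.

Suppose that the factors of a counterexample $t$ enlarge none. We prove the following claim by induction on $X$:

*If $X$ occurs at $i$, then the factors of $t$ of length $|X|$ are faithful at $i$, and those of length at most $|X|$ are correct at $i$.*

This is clear for $|X|=1$. Let $X=YZ$, so that $Y$ occurs at $i$ and $Z$ occurs at $i+|Y|$. Factors of length at most $|Y|$ are correct by induction. Any other factor under consideration has the form $xy$, with $|x|=|Y|$ and $1\le|y|\le|Z|$. The word $x$ is faithful at $i$ by induction, and it is spanned at $i$ because $\mu_Y(x)\in E_Y$.

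If $|y|=|Z|$, then $y$ is likewise faithful and spanned at $i+|Y|$. By Lemma 5.2, $xy$ is faithful at $i$.

For general $y$, let $s\in S_i$ and $s'=h(s,x)$. Lemma 5.1 gives $U(sxz)=U(s'z)$ for all $z\in D$ with $1\le|z|\le|Z|$. In other words, every vector in $E'_Z$ has equal entries at $q(sx)$ and $q(s')$. Since $\nu_Z(y)\in E'_Z$, we get $U(sxy)=U(s'y)$. By induction, $U(s'y)=U(h(s',y))$. So $xy$ is correct at $i$, and the claim is proved.

For the last nonterminal, the claim says that $t$ is correct at 0. This is a contradiction. $\square$

### 6.3. Complexity

**Theorem 6.1.** *Let $U$ be accepted by a clocked automaton with $n$ states. Then $L^D$ returns a DFA accepting $U$, in time polynomial in $n$, $l$ and $\mathrm{card}(A)$. The number of failed language queries is at most*

1. *$2n^2(1+\ln l)$ if the automaton is stationary, in particular if $U$ is a slice of an $n$-state DFA;*
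2. *$g(n^2+n)$ if the schedule has a straight-line program of size $g$.*

**Proof.** Only the running time remains to be checked. After $e$ failures, $\mathrm{card}(D)\le1+\mathrm{card}(A)+el^2$, and $e\le nl$ by Lemma 6.2. Every membership query has the form $sxyw$ with $s\in S$, $x,y\in D$ and $w\in W_{|sxy|}$. There are at most $n^2(l+1)\,\mathrm{card}(D)^2$ such tuples. One pass through them checks the table, and Lemmas 6.1 and 6.2 bound the number of passes by $2nl+1$. $\square$

### 6.4. Size of the result

The automaton $H$ may have about $nl$ states. For slices, $L^l$ can be used to remove the dependence on $l$. Pumping a loop makes the shorter continuations of a word observable.

**Theorem 6.2.** *Let $U$ be a slice of an $n$-state DFA $M$. The output $H$ of $L^D$ can be converted, in polynomial time and without further queries, into a DFA $M'$ with $O(n^3)$ states such that $L_{M'}\cap A^l=U$.*

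**Proof.** We try $k=1,2,\dots$ in turn. If $k=l$, we return $H$. Otherwise, for each reachable state of $H$ at level $k$, we choose a word $u$ that reaches it. For each factorization $u=xyz$ with $y\ne\epsilon$, define
$$K=\{w\in A[l-k] : xy^{1+e}zw\in U\text{ for some }e\ge0\}.$$
The words of $K$ of length $l-k-e|y|$ are those accepted by $H$ from the state $h(\epsilon,xy^{1+e}z)$, and $K$ has no words of other lengths. So membership and language queries for $K$ can be answered from $H$ in polynomial time, one length at a time.

Run $L^{l-k}$ on $K$, for the time that Theorem 3.1 allows for $k^2$ states. Call the factorization *good* if this yields a cover automaton of $K$ with at most $k^2$ states.

If every chosen $u$ has a good factorization, we build $M'$ and stop. Keep the reachable states of $H$ at levels below $k$, and replace the state reached by each $u$ with the corresponding cover automaton. The result is right on $A^l$, because $K\cap A^{l-k}=\{w:uw\in U\}$. It has at most $nk+nk^2$ states.

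It remains to see that we stop with $k\le n$. If $k=n<l$, the run of $M$ on $u$ repeats a state, so some factorization makes $y$ a loop of that run. For this factorization,
$$K=\{w\in A[l-k]: uw\in L_M,\ |w|\equiv l-k \pmod{|y|}\}.$$
The product of $M$ with a counter modulo $|y|$ is a cover automaton of $K$ with at most $n^2$ states. So this factorization is good. $\square$

## 7. Lower bounds

In this section, learners know $n$ and may be randomized. They must succeed with probability at least $2/3$ against every teacher. Their hypotheses may be arbitrary Boolean circuits as well as DFAs.

Fix $\eta>0$ and a rational number $\gamma>0$. We show that the following two tasks cannot be carried out.

* **Task A.** Learn slices of $n$-state DFAs, where $l\le n$, with $O(n^{2-\eta})$ language queries.
* **Task B.** Learn $n$-state clocked automata whose schedules have straight-line programs of size at most $g=\lceil n^\gamma\rceil$, with $O(gn^{2-\eta})$ language queries.

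The plan is to hide almost $n^2$ passwords in one slice, one for each pair $(x,v)$ of vectors. The automaton has room to store only one vector, but the total length of the input effectively stores the other.

### 7.1. The hard slices

A *width-5 program of length $B$* has five states, a start state, $B$ instructions, and an output bit for each state. Each instruction reads one specified input bit and updates the state as a function of that bit.

Fix an integer $d\ge1$ and let $\lambda$ be large. We treat two cases together. In the *wide case* $B=1$, and in the *binary case* $B=\lambda^b$ for a fixed positive integer $b$. Put $c=\lambda B$, let $R$ be the least power of two with $R\ge(c+1)^{d+3}$, and let
$$V=\{0,\dots,R-1\}^d,\qquad n=R^{d+4}.$$
Thus $n$ is polynomial in $\lambda$, and $\mathrm{card}(V\times V)=n^{2-8/(d+4)}$.

For $v\in V$, let $N(v)$ be the integer whose digits in base $R$ are the coordinates of $v$. In the wide case, $A$ is the disjoint union of $\{0,1\}$ and $V$, and $[v]$ is the single symbol $v$. In the binary case, $A=\{0,1\}$, and $[v]$ lists the coordinates of $v$ using $\log_2R$ bits each. For $x,v\in V$ and $p\in\{0,1\}^\lambda$, define
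$$z(x,v,p)=0^{N(v)}\,1\,[x]\;[v]^Bp_1\;[v]^Bp_2\cdots[v]^Bp_\lambda\;[v]\;0^{R^d-1-N(v)}.$$
These words are distinct and have a common length $l_0$. For large $\lambda$, both $l_0$ and $\mathrm{card}(A)$ are at most $n$.

**Lemma 7.1.** *Let $\pi:V\times V\to\{0,1\}^\lambda$. In the binary case, assume that each bit of $\pi(x,v)$ is computed from $[x][v]$ by a width-5 program of length $B$. Then, for large $\lambda$, there is a DFA $M$ with at most $n-2$ states such that*
$$L_M\cap A^{l_0}=\{z(x,v,\pi(x,v)):x,v\in V\}.$$

**Proof.** The automaton rejects every word that is not of the form
$$0^{N(v)}\,1\,[x]\;[u_1]\cdots[u_B]\,p_1\;[u_{B+1}]\cdots[u_c]\,p_\lambda\;[v']\;0^{R^d-1-N(v')},\tag{1}$$
where $v,x,u_1,\dots,u_c,v'\in V$ and one bit $p_j$ follows each group of $B$ vectors $u_t$. It keeps a vector $y$ and an integer $\sigma$, and proceeds as follows.

1. It counts the initial zeros. On reading the 1, it sets $y:=v$ and $\sigma:=0$.
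2. On reading $[x]$, it adds $2\,x\cdot y$ to $\sigma$ and sets $y:=x$.
3. On reading $[u_t]$, it forms $\hat x_t=(y-(t-1)u_t)\bmod R$ for the password test below. It then adds $u_t\cdot u_t$ to $\sigma$ and sets $y:=y+u_t$.
4. On reading $[v']$, it adds $c\,v'\cdot v'-2\,y\cdot v'$ to $\sigma$ and sets $y:=v'$.
5. It accepts if the password test has passed, $\sigma=0$, and exactly $R^d-1-N(y)$ zeros follow.

In the wide case, the password test checks that $p_t$ is the $t$th bit of $\pi(\hat x_t,u_t)$. In the binary case, list the $c$ instructions of the $\lambda$ programs in order. The $t$th instruction is executed on the input $[\hat x_t][u_t]$, and the output of the $j$th program is compared with $p_j$. A mismatch leads to a rejecting sink.

*The slice.* The word (1) has length $l_0+N(v)-N(v')$. This equals $l_0$ exactly when $v'=v$. Before step 4 we have $y=x+\sum_tu_t$. So when $v'=v$, the final value of $\sigma$ is
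$$2\,x\cdot v+\sum_t u_t\cdot u_t+c\,v\cdot v-2\Big(x+\sum_tu_t\Big)\cdot v=\sum_{t=1}^c(u_t-v)\cdot(u_t-v).$$
This vanishes exactly when every $u_t$ equals $v$. In that case every $\hat x_t$ equals $x$, and the password test passes exactly when $p=\pi(x,v)$.

*The number of states.* In the binary case, steps 2–4 are carried out one coordinate at a time. This is possible because each new coordinate of $y$, each summand of an inner product, and each bit of $[\hat x_t][u_t]$ depends on just one coordinate of $y$ and the same coordinate of the vector being read.

Between the two runs of zeros, a state therefore consists of:

* the position, with $O(c\log R)$ values;
* the vector $y$, with at most $((c+1)R)^d$ values;
* the integer $\sigma$, which satisfies $|\sigma|\le2(c+1)dR^2$;
* a partly read coordinate, with at most $R$ values;
* the expected bit or the program state, with at most 5 values.

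The two runs of zeros and the sink need $2R^d+1$ further states. The total is $O((c+1)^{d+2}R^{d+3}\log R)$. This is $o(n)$, since $R\ge(c+1)^{d+3}$ and $\log R=O(\log c)$. $\square$

**Lemma 7.2.** *Let $\pi_1,\dots,\pi_m$ be as in Lemma 7.1, and let $l=m(l_0+1)$. The language*
$$\{0^{(i-1)(l_0+1)}\,1\,z(x,v,\pi_i(x,v)) : 1\le i\le m,\ x,v\in V\}$$
*is accepted by an $n$-state clocked automaton whose schedule has a straight-line program of size $O(m\log n)$.*

**Proof.** Build the DFAs $M_1,\dots,M_m$ of Lemma 7.1 on a common set of $n-2$ states. Add a sink and a waiting state. The waiting state is initial and always loops on 0.

The schedule has $m$ blocks of $l_0+1$ layers. The first layer of block $i$ sends the waiting state, on 1, to the initial state of $M_i$. The remaining layers of the block use the transitions of $M_i$. All unspecified transitions go to the sink. The last layer of the block has the final states of $M_i$, and all other final sets are empty.

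Each block consists of three runs of equal layers, so it is generated by $O(\log l_0)$ nonterminals. $\square$

### 7.2. The teacher

Both lemmas give targets of the form $U=\{z(\alpha,\pi(\alpha)):\alpha\in I\}$. Here $\alpha$ is $(x,v)$ or $(i,x,v)$, and in the second case $z$ includes the prefix from Lemma 7.2. Let $T=\mathrm{card}(I)$.

The teacher keeps a list of unused indices, initially $I$. Given a hypothesis, it removes the next index $\alpha$ from the list and draws $p'\in\{0,1\}^\lambda$ uniformly. It evaluates the hypothesis on $z(\alpha,\pi(\alpha))$ and $z(\alpha,p')$. If one of these words is misclassified, the teacher returns it. Otherwise we say that $\alpha$ is *passed*, and the teacher moves to the next index.

If no index is left, the list is *exhausted*, and the teacher gives any truthful answer. A language query can succeed only if the list is exhausted.

**Lemma 7.3.** *Let $\pi$ be uniformly random, and let the learner make at most $P$ membership queries. The probability that the list is exhausted during the first $T/2$ language queries is at most $1/2+(P+2)2^{-\lambda}$.*

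**Proof.** Modify the experiment by answering "no" to every membership query $z(\alpha,p)$ whose index $\alpha$ is unused. In the modified experiment, $\pi(\alpha)$ is independent of the history for as long as $\alpha$ is unused. So each such answer is wrong with probability $2^{-\lambda}$, and the two experiments differ with probability at most $P2^{-\lambda}$.

Consider the moment when $\alpha$ is removed in the modified experiment. Let $\theta$ be the fraction of strings $p$ for which the current hypothesis accepts $z(\alpha,p)$. The strings $\pi(\alpha)$ and $p'$ are independent and uniform. So $\alpha$ is passed with probability at most $\theta(1-\theta)+2^{-\lambda}\le1/4+2^{-\lambda}$.

Each language query uses at most one index that is not passed. Exhaustion during the first $T/2$ queries therefore requires at least $T/2$ passed indices. By Markov's inequality, this has probability at most $1/2+2\cdot2^{-\lambda}$. $\square$

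From now on, choose $d$ with $8/(d+4)<\eta$. For Task A use Lemma 7.1, so that $T=n^{2-8/(d+4)}$. For Task B use Lemma 7.2 with $m=\Theta(g/\log n)$, small enough for the program to have size at most $g$, so that $T=mn^{2-8/(d+4)}$. In both tasks, the permitted number of language queries is $o(T)$, and $n$, $l$ and $T$ are polynomial in $\lambda$.

**Theorem 7.1.** *Over alphabets of at most $n$ symbols, no learner carries out Task A or Task B with a number of membership queries polynomial in $n$ and $l$, whatever its running time.*

**Proof.** In the wide case, every $\pi$ gives an admissible target. By Lemma 7.3, the success probability averaged over $\pi$ is at most $1/2+o(1)$. So it is below $2/3$ for some target. $\square$

### 7.3. The binary alphabet

Over two symbols, the majority vote of Section 3 rules out an analogue of Theorem 7.1 for slices. The obstacle there is computational.

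**Assumption 7.1.** There are a constant $b$ and, for each $\lambda$, a distribution on functions $f:\{0,1\}^\lambda\to\{0,1\}$ with two properties. Each such $f$ has a width-5 program of length $\lambda^b$. Every probabilistic polynomial-time oracle algorithm distinguishes $f$ from a uniformly random function with advantage $o(1)$.

By Barrington's theorem [18], this holds if there are pseudorandom functions in $\mathrm{NC}^1$. Naor and Reingold [19] construct such functions from the decisional Diffie–Hellman assumption, and also from the hardness of factoring Blum integers.

**Theorem 7.2.** *Under Assumption 7.1, no learner carries out Task A or Task B over $\{0,1\}$ in time polynomial in $n$ and $l$.*

**Proof.** Given $f$, let the $j$th bit of $\pi_i(x,v)$ be the value of $f$ on a fixed-width binary encoding of $(i,j,x,v)$, padded with zeros. For Task A, take $i=1$. The encoding has $O(\log\lambda)$ bits, so it fits when $\lambda$ is large.

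Suppose that such a learner exists. With oracle access to $f$, simulate it against the teacher of Section 7.2, up to its time bound. Output 1 if the list is exhausted during the first $T/2$ language queries, and 0 otherwise. The simulation stops at exhaustion, so it takes polynomial time.

If $f$ comes from the distribution of Assumption 7.1, then fixing $i$, $j$ and the padding yields the programs required by Lemma 7.1. The target is then admissible, and the output is 1 with probability at least $2/3$. If $f$ is uniformly random, then so are the passwords, and by Lemma 7.3 the probability is at most $1/2+o(1)$. This contradicts the assumption. $\square$

The same slices limit how far Theorem 6.2 can be improved.

**Theorem 7.3.** *Under Assumption 7.1, no probabilistic polynomial-time algorithm, given $n$ and a DFA accepting exactly a slice $U\subseteq\{0,1\}^l$ of some $n$-state DFA, finds a DFA $M'$ with $O(n^{2-\eta})$ states and $L_{M'}\cap\{0,1\}^l=U$.*

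**Proof.** Using the oracle $f$, list the $T$ words of the target for Task A and build a DFA that accepts exactly these words. Run the algorithm up to its time bound, and check the size and the slice of its output. For pseudorandom $f$, the check succeeds with probability at least $2/3$.

For random $f$, the target is uniformly distributed over $2^{\lambda T}$ languages. DFAs with at most $k=O(n^{2-\eta})$ states have at most $(2k^2)^k=2^{o(T)}$ different slices of length $l_0$. So the check succeeds with probability $o(1)$, which contradicts the assumption. $\square$

## 8. Conclusions

Most of the saving offered by cover automata survives when words of different lengths cannot be compared. The number of language queries grows only logarithmically with $l$, because counterexamples can be reused across levels even when states cannot be matched across levels. The price is that the dependence on $n$ rises from linear to quadratic, and this price cannot be avoided.

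Several gaps remain. We do not know whether the factor $\log l$ can be removed from Theorem 6.1. The best exponent for the size of an efficiently computable DFA with a given slice lies between 2 and 3, by Theorems 6.2 and 7.3. The number of membership queries made by $L^D$ is a large polynomial, which we have not tried to reduce. Finally, it would be interesting to determine how the number of language queries falls from $n^2$ to $n$ as a window of observable lengths widens from $\{l\}$ to $\{0,\dots,l\}$.

## References

[1] D. Angluin, Learning regular sets from queries and counterexamples, Inform. and Comput. 75 (1987) 87–106.

[2] F. Ipate, Learning finite cover automata from queries, J. Comput. System Sci., doi:10.1016/j.jcss.2011.04.002.

[3] C. Câmpeanu, N. Santean, S. Yu, Minimal cover-automata for finite languages, Theoret. Comput. Sci. 267 (2001) 3–16.

[4] R. Gavaldà, D. Guijarro, Learning ordered binary decision diagrams, in: ALT, 1995.

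[5] A. Nakamura, An efficient exact learning algorithm for ordered binary decision diagrams, in: ALT, 1997.

[6] A. Nakamura, Query learning algorithm for ordered multi-terminal binary decision diagrams, Discrete Appl. Math. 352 (2024) 69–87.

[7] J. Laumen, L. Snel, F. Vaandrager, An $L^{\#}$ based algorithm for active learning of minimal separating automata, arXiv:2605.15294, 2026.

[8] N. Rajaraman, A. Huang, M. Dudik, R. Schapire, D. Foster, A. Krishnamurthy, Learning to reason with curriculum II: Compositional generalization, arXiv:2606.27721, 2026.

[9] A. Clark, R. Eyraud, Polynomial identification in the limit of substitutable context-free languages, J. Mach. Learn. Res. 8 (2007) 1725–1745.

[10] A. Beimel, F. Bergadano, N.H. Bshouty, E. Kushilevitz, S. Varricchio, Learning functions represented as multiplicity automata, J. ACM 47 (2000) 506–530.

[11] V. Kosoy, Stringological sequence prediction I: Efficient algorithms for predicting highly repetitive sequences, arXiv:2603.26852, 2026.

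[12] F.A. Behrend, On sets of integers which contain no three terms in arithmetical progression, Proc. Natl. Acad. Sci. USA 32 (1946) 331–332.

[13] I.Z. Ruzsa, E. Szemerédi, Triple systems with no six points carrying three triangles, in: Combinatorics (Keszthely, 1976), North-Holland, 1978, pp. 939–945.

[14] L. Pitt, M.K. Warmuth, Prediction-preserving reducibility, J. Comput. System Sci. 41 (1990) 430–467.

[15] D. Angluin, M. Kharitonov, When won't membership queries help?, J. Comput. System Sci. 50 (1995) 336–355.

[16] A. Blum, Separating distribution-free and mistake-bound learning models over the Boolean domain, SIAM J. Comput. 23 (1994) 990–1000.

[17] N. Littlestone, Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm, Mach. Learn. 2 (1988) 285–318.

[18] D.A. Barrington, Bounded-width polynomial-size branching programs recognize exactly those languages in $\mathrm{NC}^1$, J. Comput. System Sci. 38 (1989) 150–164.

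[19] M. Naor, O. Reingold, Number-theoretic constructions of efficient pseudo-random functions, J. ACM 51 (2004) 231–262.
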